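# Parametric Linear Complementarity Problems: Removing One Kink at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider linear complementarity problems in which all components of the right-hand side are independent parameters and the matrix is a locally Lipschitz function of further parameters. We give a short proof of the known theorem that lower semicontinuity around a point of the graph, pseudo-Lipschitz continuity and strong regularity of the solution set map are equivalent. The proof is an induction on the number of degenerate indices. It uses only the contraction principle and the fact that a hyperplane has two sides. For a constant matrix and a generic right-hand side depending affinely on one real parameter, we also derive Tammer's description of the graph and show that isolated points do not occur.

## 1 Introduction

The stability of solutions of linear complementarity problems is a classical subject (cf. [1], [2], [11], [16]). Following Tammer [16], we consider the problem

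$$\mathcal P(q,\lambda)\qquad \text{Find } x\in R^n \text{ with }\quad q+K(\lambda)x\ge 0,\quad x\ge 0,\quad x'(q+K(\lambda)x)=0,$$

where $q\in R^n$ and $\lambda\in R^d$ are independent parameters and $K(\cdot):R^d\to R^{n\times n}$ is locally Lipschitz. We also consider the one-parametric problem with a constant matrix,

$$\mathcal P_1(t)\qquad \text{Find } x\in R^n \text{ with }\quad q^0+tq^1+Kx\ge 0,\quad x\ge 0,\quad x'(q^0+tq^1+Kx)=0 .$$

The solution sets are called $\Psi(q,\lambda)$ and $\Psi(t)$.

Our main aim is a simpler proof of Theorem 3.1 of [16], which goes back to Dontchev and Rockafellar [2]. It says that for $\mathcal P(q,\lambda)$ lower semicontinuity of $\Psi$ around a point of its graph already forces local uniqueness and Lipschitz continuity. The usual proofs pass through a sign condition on determinants. They first show that this condition is necessary and then quote a theorem saying that it is sufficient. We replace both halves by one short induction, which needs no determinants, P-matrices, generalized derivatives or degree theory.

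Section 2 contains this induction. In Section 3 we deduce the equivalence theorem and compare the argument with earlier ones. Section 4 treats the other principal result of [16], the generic structure theorem for $\mathcal P_1(t)$. None of our proofs depends on a result from the references.

We write "gph" for the graph, "rg" for the rank and "lin" for the linear hull. A prime on a vector denotes transposition. Further, $E$ is the unit matrix with columns $e^1,\dots,e^n$, $\mathcal B$ is the closed Euclidean unit ball, and $z^+=\max(0,z)$ componentwise. A map $G$ is *open at* $z$ if the image of every neighbourhood of $z$ is a neighbourhood of $G(z)$. It is *open* if this holds at every point.

## 2 A global inversion result

We start from the standard reformulation of the problem as an equation (cf. [1], [12]). Put

$$F(z,\lambda)=(E-K(\lambda))z^+-z .$$

The pairs $x,y\ge 0$ with $x'y=0$ are exactly the pairs $x=z^+$, $y=z^+-z$ with $z\in R^n$, and then $z=x-y$. Taking $y=q+K(\lambda)x$, we see that

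$$x=z^+,\qquad z=x-q-K(\lambda)x \tag{1}$$

are mutually inverse bijections between the solutions $z$ of $F(z,\lambda)=q$ and the points $x\in\Psi(q,\lambda)$. This leads us to maps of the form

$$G(z)=Az+\sum_{i\in N}z_i^+\,b^i,\qquad A\in R^{n\times n},\quad b^i\in R^n,\quad N\subseteq\{1,\dots,n\}. \tag{2}$$

**Theorem 2.1** *If a map $G:R^n\to R^n$ of the form (2) is open, then it is bijective and $G^{-1}$ is Lipschitz continuous.*

**Proof:** We use induction on $|N|$. If $N=\emptyset$, the range of $A$ is an open subspace, so $A$ is invertible.

Otherwise choose $k\in N$, and put $H=\{z\mid z_k=0\}$ and $H_\pm=\{z\mid \pm z_k>0\}$. Let $G_+$ and $G_-$ arise from (2) by replacing $z_k^+$ with $z_k$ and with $0$, respectively. Both have the form (2) with the index set $N\setminus\{k\}$, and $G=G_\pm$ on $H\cup H_\pm$. Thus $G_\pm$ is open at every point of $H_\pm$. Since

$$G_\pm(z+se^k)=G_\pm(z)+s\,G_\pm(e^k)\qquad (z\in R^n,\ s\in R),$$

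it is open everywhere. By induction, $G_+$ and $G_-$ are homeomorphisms of $R^n$ whose inverses have a common Lipschitz constant $L$.

Both map $H$ onto $S=G(H)$. Hence $R^n\setminus S$ has exactly two connected components, and each of the sets $D_\pm=G_\pm(H_\pm)$ is one of them. If $D_+=D_-$, then $G(R^n)=G_+(H\cup H_+)$. This is the image of a closed halfspace under a homeomorphism of $R^n$, so it is not open, a contradiction. Therefore $D_-,S,D_+$ form a partition of $R^n$. It follows that $G$ is bijective, with $G^{-1}=G_\pm^{-1}$ on $S\cup D_\pm$.

On each of these two sets $G^{-1}$ has the Lipschitz constant $L$. If $u\in D_+$ and $v\in D_-$, the segment from $u$ to $v$ contains a point $w\in S$, and

$$\|G^{-1}(u)-G^{-1}(v)\|\le L\|u-w\|+L\|w-v\|=L\|u-v\| .$$

q.e.d.

## 3 Equivalence of the local properties

We use the three notions compared in [2] and [16].

**Definition 3.1** *Let $\Gamma$ be a set-valued map and $(u^0,x^0)\in \operatorname{gph}\Gamma$. We say that $\Gamma$ has one of the following properties at $(u^0,x^0)$ if the stated condition holds for some neighbourhoods $U$ of $u^0$ and $V$ of $x^0$.*

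- $(*)$ *Lower semicontinuity around the point: whenever $(u,x)\in(U\times V)\cap\operatorname{gph}\Gamma$ and $u^\nu\to u$, there are $x^\nu\in\Gamma(u^\nu)$, for large $\nu$, with $x^\nu\to x$.*
- $(**)$ *Pseudo-Lipschitz continuity: there is $c>0$ with $\Gamma(u^1)\cap V\subseteq\Gamma(u^2)+c\|u^1-u^2\|\mathcal B$ for all $u^1,u^2\in U$.*
- $(***)$ *Strong regularity: $u\mapsto\Gamma(u)\cap V$ is single-valued and Lipschitz continuous on $U$.*

**Theorem 3.1** *For the problem $\mathcal P(q,\lambda)$ with locally Lipschitz $K(\cdot)$, the properties $(*)$, $(**)$ and $(***)$ are equivalent at every point $(q^0,\lambda^0,x^0)\in\operatorname{gph}\Psi$.*

**Proof:** The implications $(***)\Rightarrow(**)\Rightarrow(*)$ are immediate from the definition. Assume $(*)$. Write $u=(q,\lambda)$, $K^0=K(\lambda^0)$ and $z^0=x^0-q^0-K^0x^0$.

*Localization.* Define $p:R^n\to R^n$ by $p_i(h)=h_i$, $h_i^+$ or $0$, according as $z_i^0$ is positive, zero or negative. For $h$ in a small open ball $W$ around $0$ we have $(z^0+h)^+=x^0+p(h)$, and therefore

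$$F(z^0+h,\lambda)=q^0+G(h)-(K(\lambda)-K^0)(x^0+p(h)), \tag{3}$$

where $G(h)=(E-K^0)p(h)-h$. The map $G$ has the form (2) with $N=\{i\mid z_i^0=0\}$.

*The map $G$ is open.* Let $h\in W$ be close to $0$, and let $v^\nu\to G(h)$. By (1) and (3), $x^0+p(h)\in\Psi(q^0+G(h),\lambda^0)$. By $(*)$ there are $x^\nu\in\Psi(q^0+v^\nu,\lambda^0)$ converging to $x^0+p(h)$. The points $z^0+h^\nu$ that correspond to them under (1) converge to $z^0+h$. For large $\nu$ we thus have $h^\nu\in W$, and (3) gives $G(h^\nu)=v^\nu$. So $G$ is open at all points near $0$. As $G(sh)=sG(h)$ for $s>0$, it is open everywhere. By Theorem 2.1, $G$ has an inverse with some Lipschitz constant $L$.

*Variation of the matrix.* By (3), for $h\in W$ the equation $F(z^0+h,\lambda)=q$ is equivalent to

$$h=T_u(h):=G^{-1}\big(q-q^0+(K(\lambda)-K^0)(x^0+p(h))\big). \tag{4}$$

Take a bounded neighbourhood $U$ of $u^0=(q^0,\lambda^0)$ on which $K$ is Lipschitz and $L\|K(\lambda)-K^0\|\le\frac12$. Since $p$ is nonexpansive, each $T_u$ with $u\in U$ is a contraction of $R^n$ with factor $\frac12$. Let $h(u)$ be its unique fixed point. Then $h(u^0)=0$, and for $u,\tilde u\in U$

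$$\begin{aligned}\|h(u)-h(\tilde u)\|&\le 2\,\|T_u(h(\tilde u))-T_{\tilde u}(h(\tilde u))\|\\ &\le 2L\big(\|q-\tilde q\|+\|K(\lambda)-K(\tilde\lambda)\|\,\|x^0+p(h(\tilde u))\|\big).\end{aligned}$$

The case $\tilde u=u^0$ shows that $h(\cdot)$ is bounded on $U$. The general case then shows that it is Lipschitz there.

Choose a neighbourhood $V$ of $x^0$ and shrink $U$ so that $x-q-K(\lambda)x\in z^0+W$ on $U\times V$. Shrink $U$ again so that $h(u)\in W$ and $x^0+p(h(u))\in V$ for $u\in U$. Then (1) and (4) give

$$\Psi(u)\cap V=\{x^0+p(h(u))\}\qquad (u\in U),$$

which proves $(***)$. q.e.d.

**Remark 3.1** The independence of the components of $q$ is needed only to admit arbitrary sequences $v^\nu$ in the proof that $G$ is open. It cannot be dropped, as Examples 1–3 of [16] show.

**Remark 3.2** The relation to earlier work is as follows.

1. The statement of Theorem 2.1 is known. The linear pieces of an open piecewise linear map of $R^n$ have determinants of one nonzero sign (cf. [14]). For maps that are linear on the orthants, this condition implies bijectivity by the theorem of Samelson, Thrall and Wesler [13]; see also [6], [9], [15]. The equation form, the localization and the step from lower semicontinuity to openness are standard (cf. [2]). The contraction argument is Robinson's [11]. Our contribution is the direct induction proving Theorem 2.1, of which we know no earlier occurrence.

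2. Dontchev and Rockafellar [2] pass from openness to the determinant condition and then apply Robinson's homeomorphism theorem for normal maps [12] (see also [10]). Tammer [16] quotes the P-matrix criterion for strong regularity and rewrites it by Schur complements. He then excludes each way in which it can fail by dimension counts and pivoting. There are also proofs by generalized derivatives for complementarity and Karush-Kuhn-Tucker systems ([2], [5], [7]). These start from $(**)$ and rely on derivative criteria for that property.

3. Closest in spirit is Ioffe's self-contained geometric proof [4]. It is inductive as well, and it uses the fact that regularity passes to tangential extensions, of which our maps $G_\pm$ are simple analogues. It starts from $(**)$ and needs a calculus of complementary faces. In our setting just two such extensions describe the whole map, and they agree on a hyperplane. Hence a single connectedness argument gives existence and uniqueness together.

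4. The results of [2] and [4] cover arbitrary convex polyhedra. Ma and Sun [8] prove the equivalence of $(**)$ and $(***)$ for $C^2$-cone reducible sets by degree theory. Our induction uses the product structure of the orthant. It gives the theorem in the full generality stated in [16], but not these extensions.

## 4 The generic one-parametric problem

We turn to $\mathcal P_1(t)$ and put $g=\{q^0+tq^1\mid t\in R\}$. For $\sigma\in\{-1,0,1\}^n$ let $\mathcal A^\sigma$ be the convex cone generated by the vectors $-Ke^i$ with $\sigma_i=1$ and $e^i$ with $\sigma_i=-1$, where $\mathcal A^0=\{0\}$. Let $\mathbf Q$ be the set of all $(q^0,q^1)$ such that, for every $\sigma$,

$$g\cap\mathcal A^\sigma\ne\emptyset\quad\Longrightarrow\quad \operatorname{lin}\big(\mathcal A^\sigma\cup\{q^1\}\big)=R^n. \tag{5}$$

The cones $\mathcal A^\sigma$ are the sets $\mathcal A^{I,J}$ of [16]. The genericity assumption made there is that $g$ misses the cones of dimension at most $n-2$ and does not lie in the linear hull of any cone of dimension $n-1$. This implies (5), so $\mathbf Q$ contains all data admitted in [16].

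**Lemma 4.1** *The set $\mathbf Q$ contains an open and dense subset of $R^{2n}$.*

**Proof:** Let $\pi_\sigma$ be the orthogonal projection onto $(\mathcal A^\sigma)^\perp$. If $\pi_\sigma=0$, then (5) holds. If $\pi_\sigma$ has rank one, require $\pi_\sigma q^1\neq0$, which gives the conclusion of (5). If it has larger rank, require $\pi_\sigma q^0$ and $\pi_\sigma q^1$ to be linearly independent, so that $g$ misses $\mathcal A^\sigma$. Each of these finitely many requirements excludes only the zero set of a nonzero polynomial in $(q^0,q^1)$, namely a Gram determinant. q.e.d.

For $(t,x)\in\operatorname{gph}\Psi$ put $I(t,x)=\{i\mid (q^0+tq^1+Kx)_i=0\}$ and $J(t,x)=\{i\mid x_i=0\}$. We write $K_{II}$ for the principal submatrix with index set $I$. The empty matrix has determinant $1$. An *edge* is a closed segment of positive length, a closed ray or a line.

**Theorem 4.1** *For the problem $\mathcal P_1(t)$ with $(q^0,q^1)\in\mathbf Q$ the following statements hold.*

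1. *Every connected component of $\operatorname{gph}\Psi$ is a polygonal curve with finitely many edges and without self-intersections. It is homeomorphic to the real line or to a circle.*

2. *Every $(t,x)\in\operatorname{gph}\Psi$ has exactly one of six types. With $I=I(t,x)$ and $J=J(t,x)$, either $I\cap J=\emptyset$ and*

   - *Type 1: $\operatorname{rg}K_{II}=|I|$, or*
   - *Type 2: $\operatorname{rg}K_{II}=|I|-1$,*

   *or $I\cap J=\{k\}$ and the principal minors of $K$ belonging to $I$ and $I\setminus\{k\}$ satisfy*

   - *Type 3: both are nonzero and have the same sign, or*
   - *Type 4: both are nonzero and have opposite signs, or*
   - *Type 5: exactly one is zero, or*
   - *Type 6: both are zero.*

3. *For all but finitely many $t$ only Type 1 occurs. All but finitely many points of $\operatorname{gph}\Psi$ have Type 1 or 2.*

**Proof:** Put $F(z)=(E-K)z^+-z$ and $Z=\{(t,z)\mid F(z)=q^0+tq^1\}$. By (1), the map $(t,z)\mapsto(t,z^+)$ is a homeomorphism of $Z$ onto $\operatorname{gph}\Psi$. Under it, $I(t,x)=\{i\mid z_i\ge0\}$ and $J(t,x)=\{i\mid z_i\le0\}$.

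For any index set $I$ let $O_I$ be the orthant given by $z_i\ge0$ for $i\in I$ and $z_i\le0$ for $i\notin I$. On $O_I$ we have $F(z)=M_Iz$, where $M_I$ has the columns $-Ke^i$ for $i\in I$ and $-e^i$ for $i\notin I$. In particular, $\operatorname{rg}M_I=\operatorname{rg}K_{II}+n-|I|$.

Put $Z_I=Z\cap(R\times O_I)$ and let $(t,z)\in Z_I$. Then $F(z)\in g\cap\mathcal A^\sigma$, where $\sigma$ is the sign vector of $z$. By (5),

$$q^1\text{ and the columns }M_Ie^i\text{ with }z_i\neq0\text{ span }R^n. \tag{6}$$

Hence at most one component of $z$ vanishes, and $\operatorname{rg}M_I\ge n-1$. This gives Statement 2.

By (6), the equation $M_Iz-tq^1=q^0$ defines a line in $R^{1+n}$, and $Z_I$ is its intersection with $R\times O_I$. If $z_k=0$ at a point of $Z_I$, then the $n$ vectors in (6) form a basis, so $z_k$ is not constant along this line. Thus every nonempty $Z_I$ is an edge, and its endpoints are exactly its points with a vanishing $z$-component.

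An endpoint lies in exactly two of the sets $R\times O_I$, and any other point of $Z$ lies in exactly one. So $Z$ consists of finitely many edges that meet only at endpoints, with exactly two edges at each endpoint. Each component is therefore a closed polygon or a chain unbounded at both ends. The homeomorphism onto $\operatorname{gph}\Psi$ is affine on each edge, and Statement 1 follows.

The points of Types 3–6 correspond to the endpoints, which are finite in number. At a point of Type 2 the matrix $M_I$ is singular. Choose $a\neq0$ with $a'M_I=0$. Then $a'(q^0+tq^1)=0$, and $a'q^1\ne0$ by (6). So $t$ is determined by $I$, which proves Statement 3. q.e.d.

**Remark 4.1** Theorem 4.1 of [16] also allows isolated points as components. By Statement 1 this alternative never occurs. In particular, Statement 6 of Theorem 4.2 in [16], according to which points of Type 6 are isolated, needs correction. Such a point is the common endpoint of two edges on which $t$ is constant. The following example shows that this type does occur.

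**Example:** Let

$$K=\begin{pmatrix}0&0\\1&1\end{pmatrix},\qquad q^0=\begin{pmatrix}0\\-1\end{pmatrix},\qquad q^1=\begin{pmatrix}1\\1\end{pmatrix}.$$

The line $g$ misses the origin and is parallel to neither axis, so the genericity assumption of [16] holds. The set $\Psi(0)$ consists of the segment from $(0,1)'$ to $(1,0)'$ and the ray $\{(s,0)'\mid s\ge1\}$. At their common point we have $I=\{1,2\}$ and $J=\{2\}$, and both relevant minors vanish. This point has Type 6 and is not isolated. The same configuration appears, at a nearby value of $t$, after any small perturbation of $(q^0,q^1)$.

The method of this section is not new. Condition (5) is a regular value condition, and the proof of Statement 1 is the path argument of Eaves and Scarf [3] for piecewise linear equations. Applying it to $F$ makes the dimension formulas and simplex tableaus of [16] unnecessary for Theorem 4.1.
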